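# When external standard errors are informative about covariates that only the internal study measured

Claude

*Autonomous unpublished manuscript*

**Abstract:** Methods that integrate published regression results into an internal study typically use the reported standard errors as weights. Under a canonical link they give no efficiency gain for the new covariates, those that only the internal study measured. We ask what the standard errors contribute when they are treated as estimates in their own right. We consider correctly specified normal linear and logistic internal models, with finite moments and comparable sample sizes, and compare asymptotic variances when the two populations agree. In linear regression, any single model-based standard error yields a strict gain whenever the new covariates have an effect. If they are conditionally normal with linear mean and constant variance, that standard error delivers the fraction $2/(1+\kappa)$ of the gain from the complete external records, where $\kappa$ is the kurtosis of the corresponding adjusted covariate, and the covariance matrix delivers all of it. For one new covariate with nonzero effect, we determine every covariate distribution at which the coefficients and covariance matrix match the records. The answer includes a nonnormal family. In logistic regression with bounded covariates, model-based standard errors contribute nothing about the new covariates. The coefficients and robust covariance matrix, however, match the records in the rare-outcome limit whenever the conditional mean of the new covariates among cases is quadratic. A closed-form estimator attains these variances and discards reported quantities that disagree with the internal study.

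**Keywords and phrases:** Data integration, efficiency bound, omitted covariate, quadratic regression, sandwich variance, summary information.

## 1. Introduction

A published regression can sharpen the analysis of an internal study that has individual-level data on the same outcome (e.g., Qin 2000; Chatterjee et al. 2016). Zhang et al. (2020) allowed for sampling error in the published coefficients, and Hu et al. (2022) derived the corresponding efficiency bound. The doubly penalized constrained maximum likelihood (dPCML) method of Zhai and Han (2024) handles sampling error and population heterogeneity together. It can be run with an external covariance matrix, with standard errors, or with only a sample size.

An internal study is often conducted to evaluate a new covariate, such as a biomarker, and this is where these methods do not help. In Tables 1 and 2 of Zhai and Han (2024), three coefficients involve new covariates. For all three, the internal maximum likelihood estimator (MLE) and dPCML with full covariance matrices have the same empirical standard error to three decimals. Hu et al. (2022, Proposition 2) proved that the gain is exactly zero for nested canonical-link models, as Zhang et al. (2020) had conjectured.

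In this work the external covariance matrix only determines how much weight the coefficients receive. Yet it is computed from the same records as the coefficients and, after rescaling, converges at the same rate. This raises a question about the inputs of dPCML. Do the standard errors carry information about a covariate that the external study never measured, and how much, relative to the external records themselves?

We study this question when (i) the internal model is a correctly specified normal linear or logistic regression, (ii) the external study fits the same type of regression without the new covariates, and (iii) the sample sizes are of the same order. Under moment conditions and for a common population, the answer depends on the model.

In linear regression one model-based standard error suffices for a gain whenever the new covariates have an effect (Theorem 1). If they are conditionally normal with linear mean and constant variance, we compute its exact share of the gain from the records (Theorem 2). With jointly normal covariates, the share is zero for all the coefficients together and one half for the standard error of a single slope. For one new covariate with nonzero effect, we find all covariate distributions at which the published coefficients and covariance matrix lose nothing (Theorem 3).

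In logistic regression with bounded covariates, model-based standard errors never help with the new covariates (Theorem 4). The robust covariance matrix can help, and can even replace the records (Theorem 5). We also show that a linear regression whose coefficients all disagree with the internal study can still be useful, provided its residual variance agrees and its residual kurtosis is not too large (Corollary 1).

These gains go below the bound of Hu et al. (2022) for integrating coefficients, using only inputs that their method and dPCML already take. There is no contradiction, since that bound treats the coefficients as the whole summary. Our estimator is their fusion estimator, applied to a larger summary and combined with component-wise selection in the spirit of dPCML. The new content lies in Theorems 1–5.

Several earlier ideas are related. In a jointly normal model, records that lack a covariate are known to be informative about its coefficient (Anderson 1957; Little 1992), and the benchmark in Theorem 2(i) is that classical gain. Robins et al. (1995) gave the general efficiency theory for such records. Chesher (1984) linked the two matrices in the sandwich formula of White (1982) to neglected heterogeneity. Huang et al. (2026) compare several kinds of aggregate data and note that subgroup variances can serve as constraints. The preprint arXiv:2512.24342 uses reported covariance matrices to learn about covariate shift. To our knowledge, the information in standard errors about unmeasured covariates has not been determined.

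## 2. Method

### 2.1. Notation and setup

The internal study observes $n$ independent copies of $(Y,W)$, where $W=(X^T,Z^T)^T$. The vector $X$ has first component 1 and is common to both studies, and $Z$ contains the new covariates. The conditional mean of $Y$ is $\mu=m(\beta^TW)$, with $\beta=(\beta_X^T,\beta_Z^T)^T$. In the *linear model*, $m$ is the identity and $\varepsilon=Y-\mu\sim\mathcal N(0,\sigma^2)$ is independent of $W$, with $\sigma^2>0$ unknown. In the *logistic model*, $Y$ is binary and $m(t)=e^t/(1+e^t)$. The distribution of $W$ is unspecified.

The external study regresses $Y$ on $X$ in a sample of size $N$. For any distribution of $(X,Y)$, let $\theta$ solve $\mathbb E(XR)=0$, where $R=Y-m(\theta^TX)$, and put

$$v=\mathbb E(R^2),\qquad H=\mathbb E\{m'(\theta^TX)XX^T\},\qquad J=\mathbb E(R^2XX^T).$$

The *model-based* covariance matrix is $\Sigma=vH^{-1}$ in the linear model and $\Sigma=H^{-1}$ in the logistic model. The *robust* one is $\Sigma=H^{-1}JH^{-1}$. A tilde denotes evaluation at the external empirical distribution, so the $j$th standard error is $(\tilde\Sigma_{jj}/N)^{1/2}$. Degrees-of-freedom corrections do not affect the results.

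A *report* is a vector $\tau$ of smooth functions of $(\theta,\Sigma)$, typically some coefficients and some entries of $\Sigma$. We observe $N$ and $\tilde\tau$. Let $\gamma^*$ be the difference between the internal and external population values of $\tau$, and let $A=\{j:\gamma_j^*=0\}$.

**Assumption 1.** *(i) The internal model is correctly specified and $\mathbb E(WW^T)$ is nonsingular.*

*(ii) The external sample is i.i.d. and independent of the internal sample, and $N/n\to c\in(0,\infty)$.*

*(iii) In the external population, $\theta$ exists, $H$ is nonsingular and $v>0$.*

*(iv) In both populations, all moments are finite in the linear case, and the covariates are bounded in the logistic case.*

The external regression may be misspecified. From now on, expectations, norms and inner products refer to the internal population.

Let $\varphi$ be the influence function of the MLE of $\beta$, and let $V_{MLE}=\mathrm{Var}(\varphi)$. Let $Z^\perp$ be the residual from the least squares projection of $Z$ on $X$ with weight $m'(\beta^TW)$. The part of $\varphi$ that corresponds to $\beta_Z$ is

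$$\varphi_Z=S^{-1}Z^\perp(Y-\mu),\qquad S=\mathbb E\{m'(\beta^TW)Z^\perp Z^{\perp T}\}.$$

Since $\mathrm{Var}(Y|W)$ is proportional to $m'(\beta^TW)$, for every square integrable $h$ we have

$$\mathbb E\{\varphi_Zh(X)\}=0,\qquad \mathbb E(\varphi_ZX^TY)=0.\tag{1}$$

The coefficients have influence function $H^{-1}XR$, so (1) explains why they do not help with $\beta_Z$. The influence function of a standard error can involve $R^2$, which (1) does not cover.

### 2.2. Integrating the whole report under heterogeneity

Let $\psi$ be the influence function of $\tau$ at the internal population. Let $\mathcal T$ be the space spanned by the parametric scores, including the score for $\sigma^2$ in the linear model, and by the centered square integrable functions of $W$. Write $\Pi$ for the projection onto $\mathcal T$, and define

$$C=\mathbb E(\varphi\psi^T),\qquad \Gamma=\mathrm{Var}(\psi),\qquad \Gamma^I=\mathrm{Var}(\Pi\psi),\qquad G=\Gamma^I+\Gamma/c.$$

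The external counterpart of $\Gamma$ is denoted by $\Gamma^E$.

Combine the fitted internal model with the empirical distribution of $W$. Let $\hat\tau$, $\hat C$ and $\hat G$ be computed under this distribution, with $N/n$ in place of $c$. Choose $\lambda_n\to0$ with $\sqrt n\lambda_n\to\infty$, select $\hat A=\{j:|\tilde\tau_j-\hat\tau_j|\le\lambda_n\}$, and set

$$\hat\beta=\hat\beta_{MLE}+\hat C_{\hat A}(\hat G_{\hat A}+\lambda_nI)^{-1}(\tilde\tau-\hat\tau)_{\hat A}.\tag{2}$$

Subscripts restrict to the selected components of the report. The ridge term is needed only when some components are redundant.

### 2.3. Asymptotic properties

All proofs are in the Supplementary Material.

**Proposition 1** (Selection and asymptotic normality)**.** *Under Assumption 1, $P(\hat A=A)\to1$, and $\sqrt n(\hat\beta-\beta)$ is asymptotically normal with mean zero and variance*

$$V_{MLE}-K\{G_A+(\Gamma_A-\Gamma^E_A)/c\}K^T,\qquad K=C_AG_A^+,$$

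*where $G_A^+$ is the Moore–Penrose inverse. This variance is at most $V_{MLE}$ if $\Gamma_A^E\preceq2\Gamma_A+c\Gamma_A^I$.*

Suppose that $\Gamma_A^E=\Gamma_A$, as happens when the populations agree. The variance then depends on the report only through the span $\mathcal G$ of the components of $\psi_A$. It equals the matrix $V(\mathcal G)$ defined by

$$a^TV(\mathcal G)a=\min_{g\in\mathcal G}\big\{\|a^T\varphi-\Pi g\|^2+\|g\|^2/c\big\}.\tag{3}$$

For nonsingular $\Gamma_A$, this is also the efficiency bound when the populations are known to share only $\tau_A$, even if the external records are available (Hu et al. 2022, Theorem 3).

Our benchmark is $V_{raw}=V(\mathcal L)$, where $\mathcal L$ consists of all centered square integrable functions of $(X,Y)$. It is the efficiency bound when the external records are available and the populations are known to be identical (Lemma 1). With a superscript $Z$ for the block belonging to $\beta_Z$, define the gains

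$$D(\mathcal G)=V^Z_{MLE}-V^Z(\mathcal G),\qquad D_{raw}=V^Z_{MLE}-V^Z_{raw}.$$

By (3), $0\preceq D(\mathcal G)\preceq D_{raw}$. Theorems 1–5 evaluate these gains for a common population under Assumption 1.

### 2.4. Linear regression

In the linear model $R=U+\varepsilon$, where $U=\beta_Z^TZ^\perp$ is the omitted signal. Let $\rho=\mathbb E(U^2)/v$ be the fraction of the external residual variance that $Z$ explains.

**Theorem 1** (One standard error suffices)**.** *In the linear model, let the report consist of any coefficients and any entries of the model-based $\Sigma$, including at least one diagonal entry. Then*

$$D(\mathcal G)=\frac c{1+c}\,\frac{4\sigma^4}{\omega}\,\beta_Z\beta_Z^T,$$

*where $\omega\in(0,\infty)$ is the smallest variance of a member of $\mathcal G$ of the form $R^2+b^TXR+h(X)$. For scalar $Z$,*

$$\frac{D(\mathcal G)}{V^Z_{MLE}}\le\frac c{1+c}\,\frac{2\rho}{1+\rho},$$

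*with equality if all of $\Sigma$ is reported and $Z$ is a balanced binary variable independent of $X$.*

The gain has rank one when $\beta_Z\ne0$. Model-based standard errors thus improve the estimated length of $\beta_Z$ but not its direction. The relative reduction in variance can be arbitrarily close to one.

To compare standard errors with records, we first consider the following design.

**Assumption 2.** *Given $X$, the vector $Z$ is normal with linear mean and constant covariance matrix.*

This leaves the distribution of $X$ free. Let $\check X_j$ be the residual from projecting $X_j$ on the other components of $X$, scaled so that $\mathbb E(\check X_j^2)=1$, and let $\kappa_j=\mathbb E(\check X_j^4)$.

**Theorem 2** (Share of the gain from the records)**.** *In the linear model under Assumption 2, the following hold whichever coefficients are reported.*

*(i) The model-based covariance matrix gives*

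$$D(\mathcal G)=D_{raw}=\frac{2c}{1+c}(1-\rho)^2\beta_Z\beta_Z^T.$$

*(ii) The model-based standard errors with indices in a nonempty set $\mathcal S$ give*

$$D(\mathcal G)=\frac2{2+\zeta}D_{raw},\qquad \zeta=\min_{\sum w_j=1}\mathrm{Var}\Big(\sum_{j\in\mathcal S}w_j\check X_j^2\Big).$$

*In particular, the $j$th standard error alone gives $2D_{raw}/(1+\kappa_j)$.*

*(iii) The $j$th robust standard error gives at least $2D_{raw}/(3\kappa_j-1)$.*

For $k$ independent normal covariates, the slope standard errors together give the share $k/(k+1)$. The standard error for a balanced randomized treatment has $\kappa_j=1$, so by itself it gives the whole gain.

One might expect part (i) to characterize normality. The next theorem shows that it does not, and lists every exception for scalar $Z$.

**Theorem 3** (When the published fit matches the records)**.** *In the linear model, let $Z$ be scalar with $\beta_Z\ne0$, and let all of $\theta$ and the model-based $\Sigma$ be reported. Then $D(\mathcal G)=D_{raw}$ if and only if there are*

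- *a constant $r\in(0,1]$,*
- *a linear function $t_0$, and*
- *a polynomial $\nu$ of degree at most two with $\nu(X)\ge0$ almost surely,*

*such that, for almost every $x$, the law of $U/\sigma$ given $X=x$ is a convolution $\mathcal N(0,r)*F_x$ of the following form.*

*(a) If $r=1$, then $F_x$ is supported on $\{-\nu(x)^{1/2},\nu(x)^{1/2}\}$.*

*(b) If $r<1$, then $F_x$ is the point mass at $t_0(x)$ when $\nu(x)=0$, and otherwise has density*

$$w_\pm(x)\,|t-t_0(x)|^{\nu(x)-1}\exp\Big[-\frac{\{rt+t_0(x)\}^2}{2r(1-r^2)}\Big],$$

*with a weight $w_+(x)\ge0$ for $t>t_0(x)$ and a weight $w_-(x)\ge0$ for $t<t_0(x)$.*

*For a fixed distribution of $W$, equality holds at two different nonzero values of $|\beta_Z|/\sigma$ if and only if Assumption 2 holds.*

For example, take $t_0=0$, equal weights and constant $\nu$ in (b). The omitted signal is then a normal variable plus a scaled chi variable with $\nu$ degrees of freedom and a random sign.

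### 2.5. Logistic regression

A binary outcome has no dispersion parameter, and the two kinds of standard error now behave differently.

**Theorem 4** (Model-based standard errors)**.** *In the logistic model, let all of $\theta$ and the model-based $\Sigma$ be reported.*

*(i) We have $D(\mathcal G)=0$. Moreover, suppose that the external records are available and that the populations are known to share only $\theta$ and the distribution of $X$. Then no regular estimator of $\beta_Z$ is asymptotically more efficient than the MLE.*

*(ii) The report improves on the coefficients alone for some linear combination of $\beta_X$ if and only if $\mathbb E\{m'(\theta^TX)X_jX_kX_lR\}\ne0$ for some $j,k,l$.*

If $X$ consists of the intercept and at most three binary covariates, cubic polynomials span all functions of $X$. The condition in (ii) then holds exactly when the external model is misspecified.

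For the robust matrix we vary the prevalence. Fix the distribution of $W$ and write $\mathrm{logit}\,\mu=\log\delta+\eta$, where $\eta$ is a fixed linear function of $W$ with $\mathbb E(e^\eta)=1$. As $\delta\to0$, expectations among cases converge to $\mathbb E_1(\cdot)=\mathbb E(e^\eta\,\cdot)$.

Let $\bar Z_1$, $\bar Z_2$ and $\bar Z_\infty$ be the projections of $Z$ under $\mathbb E_1$ onto the linear, quadratic and arbitrary functions of $X$, respectively. With $u^{\otimes2}=uu^T$, put

$$\Xi=\mathbb E_1\{(Z-\bar Z_1)^{\otimes2}\},\qquad \Delta_k=\mathbb E_1\{(\bar Z_k-\bar Z_1)^{\otimes2}\},\quad k=2,\infty.$$

**Theorem 5** (Robust covariance matrix)**.** *In the logistic model, let all of $\theta$ and the robust $\Sigma$ be reported.*

*(i) The rank of $D(\mathcal G)$ is at least that of $\Delta_2$, for all $\delta$ outside a set with no accumulation point in $(0,\infty)$.*

*(ii) As $\delta\to0$, we have $\delta V^Z_{MLE}\to\Xi^{-1}$ and $\delta V^Z_{raw}\to(\Xi+c\Delta_\infty)^{-1}$, and for every $a$,*

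$$\limsup_{\delta\to0}\ \delta\,a^TV^Z(\mathcal G)a\le a^T(\Xi+c\Delta_2)^{-1}a.$$

*Hence, if $\mathbb E_1(Z|X)$ is quadratic in $X$, then $\delta V^Z(\mathcal G)$ and $\delta V^Z_{raw}$ have the same limit.*

*(iii) If $X$ consists of the intercept and two binary covariates, then for Lebesgue almost every distribution of $(X,Y)$ we have $V(\mathcal G)=V_{raw}$, whatever the covariate $Z$.*

In (ii) the sample sizes tend to infinity before $\delta$ tends to zero. The quadratic condition holds when $Z$ is a quadratic function of $X$ plus independent noise. It also holds when $Z$ consists of pairwise interactions that the external study left out. In that case $\Delta_2=\Xi$, and the main-effects report reduces the variance for the interactions by the full factor $1/(1+c)$ in the limit.

## 3. Implementation

The estimator (2) needs no iteration beyond ordinary regression fits. In the linear model it has a simple version that tolerates substantial heterogeneity. Since $\tilde H_{11}=1$, the model-based covariance matrix, with its intercept row included, reveals the external residual variance $\tilde v=1/(\tilde\Sigma^{-1})_{11}$. Taking $\tau=v$ and omitting the ridge term gives the following steps.

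**Step 1.** Fit the internal model to obtain $\hat\beta_{Z,MLE}$ and $\hat\sigma^2$.

**Step 2.** Regress $Y$ on $X$ in the internal sample. Let $\hat v$ and $\hat\Gamma$ be the sample mean and variance of the squared residuals.

**Step 3.** If $|\tilde v-\hat v|>\lambda_n$, return the MLE. Otherwise return

$$\hat\beta_Z=\Big\{1+\frac N{n+N}\,\frac{2\hat\sigma^2}{\hat\Gamma}\,(\tilde v-\hat v)\Big\}\hat\beta_{Z,MLE}.$$

**Corollary 1.** *Consider the linear model under Assumption 1, and let $\Gamma$ and $\Gamma^E$ be the variances of $R^2$ in the two populations. If the populations have different values of $v$, this estimator is asymptotically equivalent to the MLE. If they have the same $v$, it is asymptotically normal and centered at $\beta_Z$, with variance*

$$V^Z_{MLE}-\frac{c\,(2+c-\Gamma^E/\Gamma)}{(1+c)^2}\,\frac{4\sigma^4}{\Gamma}\,\beta_Z\beta_Z^T.$$

*For $\beta_Z\ne0$ this is a gain exactly when $\Gamma^E<(2+c)\Gamma$. Under Assumption 2 with $\Gamma^E=\Gamma$, the gain equals $D_{raw}$.*

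Neither the coefficients nor the distributions of $X$ need to agree. A study that dPCML discards entirely can therefore be worth as much for $\beta_Z$ as $N$ records of $(X,Y)$ from the internal population.

## 4. Numerical illustration

We evaluate Theorem 2 with one new covariate satisfying Assumption 2 and with $N=3n$. The shared covariates are independent and have three of the marginal distributions used in the simulations of Zhai and Han (2024): exponential, normal and Bernoulli(0.4). Their kurtoses are $9$, $3$ and $7/6$. The entries of Table 1 are computed from the formulas, not simulated.

**Table 1.** *Asymptotic variance for $\beta_Z$ relative to the MLE in the linear model, with model-based standard errors.*

| External information | Share of $D_{raw}$ | $\rho=0.2$ | $\rho=0.5$ |
|---|---|---|---|
| All coefficients | 0 | 1.000 | 1.000 |
| Standard error, exponential covariate | 1/5 | 0.952 | 0.925 |
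| Standard error, normal covariate | 1/2 | 0.880 | 0.813 |
| Standard error, binary covariate | 12/13 | 0.778 | 0.654 |
| Covariance matrix | 1 | 0.760 | 0.625 |
| Individual records | 1 | 0.760 | 0.625 |

At $\rho=0.5$, the standard error of the binary covariate reduces the variance by 34.6%, compared with 37.5% for the entire external data set.

## 5. Discussion

Reported standard errors can supply information about new covariates that the reported coefficients lack. For continuous outcomes this argues for publishing standard errors to several significant digits, since our results require the rounding error in $\tilde\tau$ to be $o(N^{-1/2})$. For binary outcomes it argues for publishing the robust covariance matrix. In both cases the analyst must know which kind was reported.

The results have limitations. The sampling variance of a standard error is not usually reported, so (2) estimates it from the internal population, and efficiency can be lost if the condition in Proposition 1 fails. As with dPCML, the selection result holds for fixed populations and is not uniform over vanishing discrepancies. We have not studied finite-sample performance. Extending Theorem 3 to vector $Z$, and finding the exact limit in Theorem 5(ii) without the quadratic condition, remain open.

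## Supplementary Material

### S.1. Proof of Proposition 1

The report is a smooth function of $(\theta,v,H,J)$. These quantities solve a smooth system of estimating equations $\mathbb E\{e(X,Y)\}=0$ with nonsingular Jacobian. Under Assumption 1, the usual expansion shows that $\tilde\tau$ is asymptotically normal with variance $\Gamma^E/N$.

Let $s$ be the parametric score of the internal model. Under the fitted distribution, the mean of $e$ is the sample average of its fitted conditional mean given $W$. Expanding in the MLE shows that this equals, up to $o_p(n^{-1/2})$, the sample average of

$$\mathbb E(e|W)+\mathbb E(es^T)\{\mathbb E(ss^T)\}^{-1}s=\Pi e.$$

So $\hat\tau$ has influence function $\Pi\psi$. The difference $\tilde\tau_j-\hat\tau_j$ is therefore $O_p(n^{-1/2})$ for $j\in A$ and has a nonzero limit otherwise. This proves selection consistency, and we now drop the subscript $A$.

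Put $G_n=\Gamma^I+(n/N)\Gamma$ and $K_n=CG_n^+$. Since $\Gamma^I\preceq\Gamma$, the matrix $G_n$ has the same range as $\Gamma$, and this range contains the rows of $C$. Hence $K_n\to K$, $C=K_nG_n$ and $K_n=K_nG_n^+G_n$.

Let $B_n=(\hat G+\lambda_nI)^{-1}$. Both $\hat C-C$ and $\hat G-G_n$ are $O_p(n^{-1/2})=o_p(\lambda_n)$. Thus

$$K_nB_n=K_nG_n^+\hat GB_n+o_p(1)=O_p(1),$$

and

$$\hat CB_n=K_n\hat GB_n+o_p(1)=K_n-\lambda_nK_nB_n+o_p(1)=K+o_p(1).$$

Because $\varphi\in\mathcal T$, its covariance with $\Pi\psi$ is $C$. By independence of the samples, the limiting variance is

$$V_{MLE}-2KGK^T+K(\Gamma^I+\Gamma^E/c)K^T.$$

This is the stated expression, and the last claim follows from $G+(\Gamma-\Gamma^E)/c=\Gamma^I+(2\Gamma-\Gamma^E)/c$. When $\Gamma^E=\Gamma$, the variance is $V_{MLE}-CG^+C^T$, which is also obtained by minimizing (3) over $g=k^T\psi$. ∎

### S.2. A variational lemma

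Let $\mathcal G$ be a closed subspace of $\mathcal L$ with projection $\Pi_{\mathcal G}$. Let $f=a^T\varphi\ne0$, and read $0/0$ as $0$.

**Lemma 1.** *(i) The gain satisfies*

$$a^T\{V_{MLE}-V(\mathcal G)\}a=\sup_{g\in\mathcal G}\frac{\langle f,g\rangle^2}{\|\Pi g\|^2+\|g\|^2/c}.$$

*(ii) The variance satisfies*

$$a^TV(\mathcal G)a=\max_{\ell\in\mathcal T}\frac{\langle f,\ell\rangle^2}{\|\ell\|^2+c\|\Pi_{\mathcal G}\ell\|^2}.$$

*(iii) If $\mathcal G\subset\mathcal T$, then $a^TV(\mathcal G)a=a^TV_{raw}a$ if and only if $\mathbb E(f|X,Y)\in\mathcal G$.*

*Proof.* Since $f\in\mathcal T$, the objective in (3) equals $\|f\|^2-2\langle f,g\rangle+\|\Pi g\|^2+\|g\|^2/c$. Minimizing over multiples of each $g$ gives (i).

The objective is strictly convex and coercive. Its minimizer $g^*$ is characterized by $\Pi_{\mathcal G}\ell^*=g^*/c$, where $\ell^*=f-\Pi g^*$. For $\ell\in\mathcal T$,

$$\langle f,\ell\rangle=\langle\ell^*,\ell\rangle+\langle g^*,\Pi_{\mathcal G}\ell\rangle.$$

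The Cauchy–Schwarz inequality gives (ii), with equality at $\ell=\ell^*$.

If $\mathcal G\subset\mathcal T$, then $g^*=c\,\Pi_{\mathcal G}f/(1+c)$. This also minimizes over $\mathcal L$ exactly when $\mathbb E(f-g^*|X,Y)=g^*/c$, that is, when $\mathbb E(f|X,Y)=\Pi_{\mathcal G}f$. Since $\Pi_{\mathcal G}f=\Pi_{\mathcal G}\mathbb E(f|X,Y)$, this proves (iii). ∎

In a submodel with score $\ell$, the target $a^T\beta$ has derivative $\langle f,\ell\rangle$, and an external record has score $\mathbb E(\ell|X,Y)=\Pi_{\mathcal L}\ell$. For $\mathcal G=\mathcal L$, the ratio in (ii) is therefore the Cramér–Rao bound of the submodel. This identifies $V_{raw}$ as the efficiency bound.

### S.3. Proofs of Theorems 1 and 2 and Corollary 1

*Theorem 1.* Since $\mathbb E(XR)=0$, the influence function of $v$ is $R^2-v$. That of $\Sigma=vH^{-1}$ is therefore

$$R^2H^{-1}-vH^{-1}XX^TH^{-1}.\tag{4}$$

Every $g\in\mathcal G$ thus has the form $\alpha R^2+b^TXR+h(X)$, and a diagonal entry of (4) has $\alpha>0$. Moreover,

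$$g-\mathbb E(g|W)=\alpha(\varepsilon^2-\sigma^2)+(2\alpha U+b^TX)\varepsilon.\tag{5}$$

This is a linear combination of scores because $U$ is linear in $W$. So $\mathcal G\subset\mathcal T$.

By (1),

$$\mathbb E(\varphi_Zg)=\alpha S^{-1}\mathbb E\{Z^\perp\varepsilon(U+\varepsilon)^2\}=2\alpha\sigma^2\beta_Z.$$

Lemma 1(i) now gives the formula for $D(\mathcal G)$.

By (5) and $\mathbb E(XU)=0$, we have $\omega\ge2\sigma^4+4\sigma^2\mathbb E(U^2)$. For scalar $Z$ we have $V^Z_{MLE}=\sigma^2/S$ and $\mathbb E(U^2)=S\beta_Z^2$, which gives the stated inequality. If all of $\Sigma$ is reported, then $R^2-v\in\mathcal G$, because $v=1/(\Sigma^{-1})_{11}$. For balanced binary $Z$ independent of $X$, the variable $U^2$ is constant, so $R^2-v$ attains the lower bound on $\omega$. ∎

*Theorem 2.* Under Assumption 2, $(Z^\perp,\varepsilon)$ is jointly normal and independent of $X$. So $\mathbb E(\varphi_Z|X,Y)$ is a quadratic polynomial in $R$. It is orthogonal to $1$ and $R$ by (1), and hence is a constant vector times $R^2-v$. By Lemma 1(iii), the span of $R^2-v$ already attains $D_{raw}$. Since $\mathrm{Var}(R^2)=2v^2$ and $\sigma^2/v=1-\rho$, Lemma 1(i) gives part (i).

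We have $\check X_j=(H^{-1}X)_j/\{(H^{-1})_{jj}\}^{1/2}$, so the $j$th diagonal entry of (4) is proportional to $R^2-v\check X_j^2$. In part (ii), the members of $\mathcal G$ with $\alpha=1$ are therefore of the form

$$R^2-v\sum_{j\in\mathcal S}w_j\check X_j^2+b^TXR,\qquad \sum_{j\in\mathcal S}w_j=1.$$

The three terms are uncorrelated, and $b=0$ is always available. Thus $\omega=v^2(2+\zeta)$. For a single index, $\zeta=\kappa_j-1$.

For part (iii), independence gives $J=vH$, and the derivative of $J$ in $\theta$ vanishes. The influence function of the logarithm of the robust $\Sigma_{jj}$ is then

$$g=(R^2/v-2)\check X_j^2+1.$$

It satisfies $\|g\|^2=3\kappa_j-1$ and $\mathbb E(\varphi_Zg)=2\sigma^2\beta_Z/v$. Apply Lemma 1(i) with $\|\Pi g\|\le\|g\|$. ∎

*Corollary 1.* For $\tau=v$ we have $\psi=R^2-v\in\mathcal T$. Hence $G=(1+c)\Gamma/c>0$, and the part of $C$ belonging to $\beta_Z$ is $2\sigma^2\beta_Z$. The mean squared residual $\hat v$ has influence function $\psi$, and the multiplier of $\tilde v-\hat v$ in Step 3 converges to the corresponding part of $K$. The proof of Proposition 1 therefore applies and gives the stated variance. The last claim follows from Theorem 2(i). ∎

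### S.4. Proof of Theorem 3

Rescale so that $\sigma=1$. The report is smoothly equivalent to $(\theta,v,H)$, so $\mathcal G$ consists of all centered polynomials of degree at most two in $(X,R)$. Also $\varphi_Z$ is proportional to $U\varepsilon$. By Lemma 1(iii), equality holds if and only if

$$Q(X,R)=\mathbb E(U\varepsilon|X,R)$$

is a polynomial of degree at most two. This is a quadratic regression condition of the general kind studied by Laha and Lukacs (1960).

*Reduction to a differential equation.* Let $p(y)$ be the density of $R$ given $X=x$. It is smooth and positive, being a convolution with the standard normal density. Differentiating under the integral gives Tweedie's identities (Efron 2011),

$$\mathbb E(\varepsilon|x,y)=-p'/p,\qquad \mathbb E(\varepsilon^2|x,y)=1+p''/p.$$

Since $U=R-\varepsilon$, it follows that $Q=-1-(p''+yp')/p$. The positive function $u(y)=e^{y^2/4}p(y)$ therefore satisfies

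$$u''=Pu,\qquad P(x,y)=y^2/4-1/2-Q(x,y).\tag{6}$$

So equality holds exactly when $u''/u$ is a polynomial of degree at most two in $(x,y)$. By continuity, such an identity holds for every $y$, for almost every $x$.

*Necessity.* Suppose that $Q$ is such a polynomial, and let $\alpha$ be its coefficient of $y^2$. By (1), $Q(X,R)$ is orthogonal to $XR$ and to functions of $X$. Also $\mathbb E(QR^2)=2\mathbb E(U^2)>0$. Hence $0<\mathbb E(Q^2)=2\alpha\mathbb E(U^2)$, and $\alpha>0$.

By Sturm's comparison theorem, (6) has no positive solution if $P(x,\cdot)$ is bounded above by a negative constant on a half-line. Therefore $\alpha\le1/4$.

If $\alpha=1/4$, the same argument shows that $P(x,\cdot)$ is a nonnegative constant, which we write as $\nu(x)/4$. The positive solutions of (6) are then nonnegative combinations of $\exp\{\pm\nu(x)^{1/2}y/2\}$. So $p$ is a mixture of the laws $\mathcal N(\pm\nu(x)^{1/2},2)$. Dividing characteristic functions by that of $\varepsilon$ gives (a).

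If $0<\alpha<1/4$, put $k=(1/4-\alpha)^{1/2}\in(0,1/2)$ and write

$$P(x,y)=k^2\{y-y_0(x)\}^2+k\{2\nu(x)-1\},$$

with $y_0$ linear and $\nu$ of degree at most two. Fix $x$, and substitute $z=\sqrt{2k}(y-y_0)$ and $u=e^{-z^2/4}h(z)$. Equation (6) becomes

$$h''-zh'-\nu h=0.\tag{7}$$

Suppose that $\nu\le0$. Then $(e^{-z^2/2}h')'=\nu e^{-z^2/2}h\le0$, so $h$ is a concave function of $\int_0^ze^{s^2/2}ds$. This variable ranges over the whole line, and a positive concave function on the line is constant. So $h$ is constant and $\nu=0$.

Suppose that $\nu>0$. Integration by parts shows that

$$h_\pm(z)=\int_0^\infty s^{\nu-1}e^{-s^2/2\pm sz}\,ds$$

solve (7). Each tends to infinity at one end of the line, where the other tends to zero. They are therefore a basis of solutions, and a positive solution has nonnegative coefficients in this basis.

In both cases $p(y)$ is an integral over $s$ of $\exp(-y^2/4-z^2/4+sz-s^2/2)$. The integrating measure is a point mass at zero if $\nu=0$. Otherwise it is a nonnegative multiple of $|s|^{\nu-1}ds$ on each half-line. Set

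$$r=\frac{1-2k}{1+2k},\qquad t_0=\frac{(1-r)y_0}2,\qquad t=t_0+\sqrt{1-r^2}\,s.$$

Comparing coefficients shows that, up to a term free of $y$ and $s$,

$$-\frac{y^2}4-\frac{z^2}4+sz-\frac{s^2}2=-\frac{(y-t)^2}{2(1+r)}-\frac{(rt+t_0)^2}{2r(1-r^2)}.$$

Thus $p$ is the density of $\mathcal N(0,1+r)*F_x$, with $F_x$ as in (b). Removing the factor $\mathcal N(0,1)$ gives the claim.

*Sufficiency.* In case (a), $u''/u=\nu(x)/4$. In case (b), define $k$ and $y_0$ from $r$ and $t_0$ by the relations above. The last display then shows that $h$ solves (7), so $u''/u$ is the polynomial $P$ displayed earlier.

*Two signal strengths.* Assumption 2 gives equality at every signal strength, by Theorem 2(i). Conversely, suppose that equality holds at two values of $|\beta_Z|/\sigma$. Passing from one to the other rescales $U/\sigma$.

For a law $L$, let $\underline s$ be the largest variance of a normal convolution factor of $L$, and let

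$$\bar s=\limsup_{|t|\to\infty}\,2t^{-2}\log\int e^{ty}L(dy).$$

Take a nonnormal $L=\mathcal N(0,r)*F_x$ from (a) or (b). Its factor $F_x$ is either discrete or has no density that is continuous and positive at $t_0(x)$. So $F_x$ has no nondegenerate normal factor, and $\underline s=r$. The tails give $\bar s=r+(1-r^2)/r=1/r$. Thus $\underline s\,\bar s=1$, which can hold at only one scale. Almost all conditional laws must therefore be normal.

A normal member of the family has variance $r$ or $1/r$. If two distinct variances occurred, their product would have to be one at both scales, which is impossible. So the variance is constant, and it differs from one at one of the two scales. At that scale (b) applies, with either $\nu\equiv0$, or $\nu\equiv1$ and $w_+=w_-$. The conditional mean is then $t_0(x)$ or $-t_0(x)/r$, respectively, and is linear. Hence Assumption 2 holds. ∎

### S.5. Proof of Theorem 4

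Let $\mathcal G_0$ be the span of $XR$, and let $\mathcal A$ be the span of the centered entries of $m'(\theta^TX)XX^T$. Then $\mathcal G=\mathcal G_0+\mathcal A$. This space is orthogonal to $\varphi_Z$ by (1), so $D(\mathcal G)=0$ by Lemma 1(i).

For the second claim in (i), hold the external population and the distribution of $W$ fixed. Vary $\beta_Z$, and use the implicit function theorem to choose $\beta_X$ so that $\mathbb E(XY)$ is unchanged. Then $\theta$ is unchanged as well. In this submodel the external records have a fixed distribution, and the internal score is $Z^\perp(Y-\mu)$, with information $S$. The convolution theorem (van der Vaart 1998, Theorem 8.8) bounds the asymptotic variance of every regular estimator from below by $S^{-1}=V^Z_{MLE}$.

For (ii), note that $\mathbb E(\varphi X^TR)=(I,0)^T$. So, as $a^T\beta$ ranges over the linear combinations of $\beta_X$, the minimizer $g^*$ of (3) over $\mathcal G_0$ ranges over all of $\mathcal G_0$. Each $h\in\mathcal A$ lies in $\mathcal T$ and is orthogonal to $\varphi$. The derivative of the objective at $g^*$ in the direction $h$ is therefore $2(1+1/c)\langle g^*,h\rangle$. By convexity, no combination is improved exactly when $\mathcal A\perp\mathcal G_0$, that is, when all the stated moments vanish. ∎

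### S.6. Proof of Theorem 5

Differentiating $\Sigma=H^{-1}JH^{-1}$ shows that $\mathcal G$ is spanned by $XR$ and the entries of

$$R^2XX^T-m'(\theta^TX)\big(XX^TH^{-1}J+JH^{-1}XX^T\big)+J.\tag{8}$$

The terms arising from estimation of $\theta$ lie in the span of $XR$. Since $Y$ is binary,

$$R^2=Y\{1-2m(\theta^TX)\}+m(\theta^TX)^2.$$

Let $\vartheta$ be $\theta$ with $\log\delta$ subtracted from its intercept. It maximizes the concave function

$$\delta^{-1}\mathbb E\{\mu\,\vartheta^TX-\log(1+\delta e^{\vartheta^TX})\}.$$

As $\delta\to0$, this converges to $\mathbb E(e^\eta\vartheta^TX-e^{\vartheta^TX})$, which is strictly concave and tends to $-\infty$ at infinity. So $\vartheta$ converges.

Because the covariates are bounded, it follows that $m(\theta^TX)=O(\delta)$ uniformly, and that $H/\delta$ and $J/\delta$ have nonsingular limits. Also $\mu(1-\mu)/\delta\to e^\eta$ uniformly. Hence $Z^\perp\to Z^\circ:=Z-\bar Z_1$ uniformly and $S/\delta\to\Xi$. The latter gives the limit of $\delta V^Z_{MLE}$.

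*Part (i).* By Lemma 1(i), (1) and (8), the rank of $D(\mathcal G)$ equals that of

$$\delta^{-1}\mathbb E\big[\mu(1-\mu)\{1-2m(\theta^TX)\}Z^\perp\mathrm{vec}(XX^T)^T\big].$$

This matrix is real analytic in $\delta>0$, by boundedness of $W$ and the analytic implicit function theorem. As $\delta\to0$, it converges to $\mathbb E_1\{Z^\circ\mathrm{vec}(XX^T)^T\}$, whose left kernel is the kernel of $\Delta_2$. Some minor of order $\mathrm{rank}(\Delta_2)$ is therefore not identically zero, and its zeros cannot accumulate in $(0,\infty)$.

*Part (ii).* The matrix (8) equals $(Y-\mu)XX^T+O(\delta)$ uniformly. So, for each quadratic polynomial $q(X)$, the space $\mathcal G$ contains a function

$$g_\delta=\delta^{-1}q(X)(Y-\mu)+O(1).$$

The projection $\Pi$ acts on $q(X)(Y-\mu)$ by projecting $q$ onto the span of $W$ with weight $\mu(1-\mu)$. Let $M$ be the limiting projection under $\mathbb E_1$. Using $g_\delta$ in (3) gives

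$$\limsup_{\delta\to0}\ \delta\,a^TV^Z(\mathcal G)a\le\mathbb E_1\{(a^T\Xi^{-1}Z^\circ-Mq)^2\}+\mathbb E_1(q^2)/c.$$

Take $b=(\Xi+c\Delta_2)^{-1}a$ and $q=c\,b^T(\bar Z_2-\bar Z_1)$. Then $q$ is orthogonal to $X$ under $\mathbb E_1$, so $Mq=c\,b^T\Delta_2\Xi^{-1}Z^\circ$. The right-hand side becomes

$$b^T\Xi b+c\,b^T\Delta_2b=a^T(\Xi+c\Delta_2)^{-1}a.$$

For the records, $q$ may be any bounded function of $X$, with $g_\delta=\delta^{-1}\{qY-\mathbb E(qY)\}$. The same argument gives the upper bound with $\Delta_\infty$ in place of $\Delta_2$.

For the matching lower bound, use Lemma 1(ii) with $\ell=b^TZ^\circ(Y-\mu)$. We have $\langle a^T\varphi_Z,\ell\rangle=a^Tb$ and $\|\ell\|^2/\delta\to b^T\Xi b$. Moreover, uniformly,

$$\mathbb E(\ell|X,Y)=Y\,b^T(\bar Z_\infty-\bar Z_1)+O(\delta),$$

so $\|\mathbb E(\ell|X,Y)\|^2/\delta\to b^T\Delta_\infty b$. Choosing $b=(\Xi+c\Delta_\infty)^{-1}a$ gives the limit of $\delta V^Z_{raw}$. If $\bar Z_\infty$ is quadratic, then $\Delta_2=\Delta_\infty$, and $V^Z_{raw}\preceq V^Z(\mathcal G)$ gives the final claim.

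*Part (iii).* The positive distributions of $(X,Y)$ form a connected seven-dimensional set, on which the report is analytic. The dimension of $\mathcal G$ is the rank of the derivative of the report, and $\dim\mathcal L=7$. A nonzero analytic function vanishes only on a null set, so it suffices to find one point where this derivative is injective.

For $x=(1,x_2,x_3)^T$, put $e_x=(-1)^{x_2+x_3}$, $p_x=P(X=x)$ and $m_x=m(\theta^Tx)$. The score equation says that

$$P(X=x,Y=1)=p_xm_x+\xi e_x$$

for a scalar $\xi$. Thus $(p,\theta,\xi)$ are coordinates, in which

$$H=\sum_xp_xm_x(1-m_x)xx^T,\qquad J=H+\xi\sum_xe_x(1-2m_x)xx^T.$$

At $\xi=0$, consider a direction along which the report has zero derivative. Then $\dot\theta=0$, and differentiating $\Sigma^{-1}=HJ^{-1}H$ gives

$$0=2\dot H-\dot J=\sum_x\{\dot p_xm_x(1-m_x)-\dot\xi e_x(1-2m_x)\}xx^T.$$

The four matrices $xx^T$ are linearly independent, so $\dot p_x=-2\dot\xi e_x\sinh(\theta^Tx)$. At $\theta=(0,1,1)^T$, the constraint $\sum_x\dot p_x=0$ becomes $\dot\xi(\sinh2-2\sinh1)=0$. Hence $\dot\xi=0$ and $\dot p=0$, and the derivative is injective. ∎
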